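# One Latent Dimension Generically Preserves the Stable States of Multi-Agent Self-Organization at Reliance One and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers in a decentralized multi-agent system can choose task types and collaborators from a fitted latent space model, which is then refitted to the records of their choices. We ask what this compression costs when the suitabilities of the workers have no low-rank structure. We study the joint Poisson latent space model of AgentCue, fitted globally. In our model, a worker performs one task or one pairwise collaboration at a time, and choice rates are proportional to a power $\omega$, the reliance, of the fitted means. Three results hold for almost every vector of suitabilities. First, for $\omega\ge1$, the stable states of the mean dynamics in every latent dimension $d\ge1$ are exactly those obtained by publishing the complete counts. For $\omega<1$, this fails whenever the model has fewer parameters than edges. Second, fix the system size and any $a>0$. With discounted counts, small exploration, $\omega$ close to one, and a long time $N$ between refits, the random system is near a stable state after $\exp(aN)$ refits, with high probability and from every start. Third, with $n$ workers, $\omega=1$, and crowding costs that are Lipschitz in the share of workers, an orchestrator who reassigns the tasks of a stable state at fixed workloads gains only $O(1/n)$ per worker. The proofs rest on a diffusion inside the latent space model, which yields a maximum principle.

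## 1 Introduction

A decentralized multi-agent system (MAS) has no orchestrator, that is, no main agent that assigns the work. Its agents, called workers, pick their own sub-tasks and collaborators, and the records that inform these choices soon become too numerous to read. Zhu et al. (2026) propose AgentCue to solve this problem. At regular checkpoints, AgentCue fits a latent space model to a collaboration network and a participation network and publishes the fit as a statistical summary. The workers act on the summary, and their work enters the next fit.

The proposal raises a basic question: can a few numbers per worker support the same organization as the complete records? The analysis of Zhu et al. leaves this question open. Their error bounds assume that the cumulative conditional means follow the latent space model. Their study of feedback follows one worker, equates fitted and observed shares, and interprets the limit under a rank condition on the preferences. In both analyses, the summary is correct by assumption.

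Without that assumption, one expects a loss. With $n$ workers and $m$ task types, a summary of dimension $d$ has $O((n+m)d)$ parameters for about $n^2/2+nm$ counts. The workers act on its errors, and the resulting records may sustain those errors. The system could then settle in a stable state that exists only because of the compression. Related models have such traps: a softmax policy with fixed features can have exponentially many suboptimal local maxima (Chen et al., 2019).

We show that the model of AgentCue generically creates no such state when the reliance is at least one. Reliance one means that workers weight their options in proportion to the fitted means. The reason lies in the node effects, which AgentCue uses to describe overall activity. When the latent positions follow a suitable diffusion, the node effects absorb all Itô corrections, and the fitted means become martingales. The diffusion continues until every worker has at most one task type or collaborator. Optional stopping then excludes a strict local maximum of the potential of the feedback loop at any unspecialized summary. At specialized summaries, one dimension already represents every deviation that matters.

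Our contributions concern the session model of Section 3, a globally fitted summary, and almost every vector of suitabilities. (i) For the mean dynamics, Theorem 1 shows that every trajectory converges. It also shows that the stable states do not depend on the latent dimension when the reliance is at least one, and that this threshold is sharp. (ii) For the random system with discounted counts, small exploration, and reliance near one, Theorem 2 shows that these states are reached from every start. The time bound has an arbitrarily small exponential rate in the period length, at a fixed system size. (iii) For efficiency at reliance one, Theorem 3 compares every stable state with an orchestrator who knows all suitabilities and keeps the workloads fixed. Under Lipschitz crowding costs, the total gain from reassigning tasks is bounded independently of $n$, $m$, and $d$.

## 2 Background and Related Work

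**Latent Space Models.** Latent space models describe a network through node positions (Hoff et al., 2002; Ma et al., 2020). Fan et al. (2024) share positions between a one-mode and a two-mode network, and Zhu et al. (2026) use this construction in AgentCue. We keep their model and likelihood, but we do not assume that the data follow the model.

**Learning under Feedback.** Perdomo et al. (2020) prove convergence of retraining for strongly convex losses and weak feedback. Hardt (2026) treats strong feedback through affine retraining maps. Our fit is nonconvex and may be discontinuous in the data. At reliance one, our loop is an EM iteration of the kind introduced for reinforcement learning by Dayan and Hinton (1997). Štrupl et al. (2022) prove global convergence of that iteration without function approximation. Our Lyapunov function adapts the free energy of Neal and Hinton (1998); see also Hofbauer and Sandholm (2002). Monotonicity is therefore a known idea. The new step is to identify the stable states under compression.

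**Low-Dimensional Landscapes.** Mei et al. (2023) obtain global convergence for log-linear policies under conditions that tie the features to the order of the rewards. Boumal et al. (2016) exclude spurious local optima in smooth semidefinite programs with generic costs, at a rank that grows with the number of constraints. Our result holds at rank one, with no structure on the suitabilities. It concerns local maxima in the closed set of fitted means, rather than in parameter space.

**Probabilistic Tools.** For the participation network alone, our diffusion is the stochastic localization of Eldan (2013), run independently for each worker. We show that it stays inside the latent space model, and we extend it to collaboration edges, whose two endpoints both move. The session model is a reversible loss network (Kelly, 1991). Selection of states by rare deviations follows Freidlin and Wentzell (2012) and Young (1993).

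## 3 Methodology

### 3.1 Sessions and Network Data

We index workers by $i,\ell\in[n]$ and task types by $k\in[m]$. Fix a nonempty set $E=E_A\cup E_B$ of permitted edges, where $E_A$ contains collaboration edges $\{i,\ell\}$ and $E_B$ contains participation edges $(i,k)$. Taking all edges gives the two networks of AgentCue. We write $i\in e$ when worker $i$ is an endpoint of $e$. For vectors indexed by $E$, $|\cdot|$ is the $\ell_1$ norm, and powers and logarithms act entrywise.

A *session* on an edge occupies its workers. A *configuration* $\sigma$ is a set of edges no two of which share a worker. A vector in $\mathbb R_+^E$ is *specialized* when its support is a configuration. Many workers may share a task type.

Each edge has a *suitability* $s_e\in\mathbb R$. The *current needs* are weights $\nu(\sigma)\ge0$ on configurations, with $\nu=0$ on other sets of edges. They can express crowding, capacity limits, and complementarities. We assume the following throughout.

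**Assumption 1.** We have $\nu(\varnothing)=1$ and $\nu(\{e\})>0$ for every $e\in E$. If $\nu(\sigma)>0$, then $\nu(\sigma')>0$ for every $\sigma'\subset\sigma$.

Given guidance weights $\vartheta\in\mathbb R_+^E$, the configuration evolves as a Markov chain on $\{\nu>0\}$. A session on $e\notin\sigma$ starts at rate
$$
\vartheta_e\exp(s_e)\,\nu(\sigma\cup\{e\})/\nu(\sigma). \tag{1}
$$
Each session ends at rate one and leaves one record on its edge. Detailed balance gives the stationary law
$$
\mu_\vartheta(\sigma)=\frac{\nu(\sigma)}{Q(\vartheta)}\prod_{e\in\sigma}\vartheta_e\exp(s_e),\qquad
Q(\vartheta)=\sum_\sigma\nu(\sigma)\prod_{e\in\sigma}\vartheta_e\exp(s_e).
$$
The long-run number of records on $e$ per unit time is
$$
\phi_e(\vartheta)=\mu_\vartheta(e\in\sigma)=\vartheta_e\,\partial_e\log Q(\vartheta).
$$

### 3.2 Latent Space Model and Estimation

The model of Zhu et al. (2026) has positions $z_i,w_k\in\mathbb R^d$, node effects $\alpha_i,\beta_i,\gamma_k$, and means
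$$
\log\theta_{i\ell}=\alpha_i+\alpha_\ell+z_i^\top z_\ell,\qquad
\log\theta_{ik}=\beta_i+\gamma_k+z_i^\top w_k. \tag{2}
$$
Their centering constraints do not restrict the means, so we omit them. Let $\mathcal M_d^\circ$ be the set of vectors $\theta$ given by (2), and let $\mathcal M_d$ be its closure in $\mathbb R_+^E$. The closure is needed because zero counts can send parameters to infinity.

Let $p\in\mathcal P=[0,1]^E$ be a vector of counts per unit time. With $0\log0=0$, the Poisson objective and the set of fitted summaries are
$$
\mathcal L(p,\theta)=\sum_e(\theta_e-p_e\log\theta_e),\qquad
\Pi_d(p)=\operatorname*{arg\,min}_{\theta\in\mathcal M_d}\mathcal L(p,\theta).
$$
Any prescribed off-diagonal entries belong to a Gram matrix with a large enough diagonal. Hence $\mathcal M_d=\mathbb R_+^E$ and $\Pi_d(p)=\{p\}$ for $d\ge n+m$. We call this case *complete counts*.

### 3.3 Feedback of the Statistical Summary

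**Step 1: the summary sets the rates.** Workers with *reliance* $\omega>0$ use $\vartheta=\theta^\omega$. By (1), an idle worker then favors task type $k$ in proportion to $\theta_{ik}^\omega\exp(u_{ik})$, where $u_{ik}$ combines suitability and current needs. This is the choice rule in Section 3.4 of Zhu et al. (2026). Model (1) extends that rule to collaborators and lets the needs respond to the other workers.

**Step 2: the records update the counts.** For step sizes $h_t\in(0,1]$ with $\sum_th_t=\infty$, the *mean loop* is
$$
\theta^{(t)}\in\Pi_d(p^{(t)}),\qquad
p^{(t+1)}=(1-h_t)p^{(t)}+h_t\,\phi\big((\theta^{(t)})^\omega\big). \tag{3}
$$
Ties are broken arbitrarily. Cumulative counts correspond to $h_t=1/(t+1)$. A constant $h_t=h$ gives discounted counts, an extension that Zhu et al. propose.

**Step 3: stable states.** A vector $p$ is a *fixed point* if $p=\phi(\theta^\omega)$ for some $\theta\in\Pi_d(p)$. We then call $(p,\theta)$ a *fixed pair*. A fixed point is a *stable state* if, for each of its neighborhoods, all trajectories of (3) that start sufficiently close to it remain in that neighborhood.

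**Step 4: sampling, regularization, and exploration.** Fix $h\in(0,1]$, ridge coefficients $\lambda_z,\lambda_w\ge0$, and a tolerance $\tau_0>0$. In the *random loop*, the summary $\widehat\theta^{(t)}$ comes from any parameters that bring
$$
\frac Nh\,\mathcal L(p^{(t)},\theta)+\lambda_z\sum_i\|z_i\|_2^2+\lambda_w\sum_k\|w_k\|_2^2 \tag{4}
$$
within $\tau_0$ of its infimum. The choice may depend measurably on the past. The sessions then run for time $N$ with weights $\vartheta_e^{(t)}=(\widehat\theta_e^{(t)})^\omega+\epsilon$, where $\epsilon>0$ is a rate of unguided exploration. Let $Y_e^{(t+1)}$ be the number of new records on $e$ divided by $N$, truncated at one to keep the state bounded. The update is
$$
p^{(t+1)}=(1-h)p^{(t)}+hY^{(t+1)}.
$$

## 4 Main Results

Fix $n$, $m$, $E$, and $\nu$. "Almost every $s$" refers to Lebesgue measure on $\mathbb R^E$, so it imposes no low-rank structure. All proofs are in Supplementary A.

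### 4.1 Stable States

Define the *potential*
$$
F(\theta)=\log Q(\theta^\omega)-\omega|\theta|,
$$
and let $\mathcal S_\omega$ be its set of local maximizers on $\mathbb R_+^E$. This set does not involve $d$. It is nonempty because $F(\theta)\to-\infty$ as $|\theta|\to\infty$.

**Theorem 1.** *Fix $\omega>0$. For almost every $s$ and every $d\ge1$, the mean loop has the following properties.*

*(a) There are finitely many fixed points, and every trajectory converges to one of them.*

*(b) If $\omega\ge1$, the set of stable states is $\mathcal S_\omega$, the same as under complete counts. Every stable state $p^*$ is specialized and is fitted exactly: $\Pi_d(p^*)=\{p^*\}$.*

*(c) If $\omega<1$ and $|E|>2n+m+(n+m)d$, then the loop with complete counts has a stable state, and none of its stable states is a fixed point in dimension $d$.*

Part (b) says that compression neither creates nor destroys a stable state. The summary may fit the early counts poorly, but no state with a remaining misfit is stable. Part (c) shows that the threshold $\omega=1$ cannot be lowered.

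For example, let $\omega=1$ and let $\nu=1$ on all configurations. For almost every $s$, a configuration $\sigma$ supports a stable state exactly when two conditions hold. Its own suitabilities must be positive. Each outside edge must have smaller suitability than the total over the edges of $\sigma$ that share a worker with it. The state is $p_e^*=1-\exp(-s_e)$ on $\sigma$. Without collaboration edges, the stable state is unique, and every active worker performs its best task type.

### 4.2 Reaching the Stable States

A trajectory of the mean loop can converge to an unstable fixed point. The next theorem shows that sampling noise and exploration remove this possibility when counts are discounted.

**Theorem 2.** *For almost every $s$, every $d\ge1$, and every $\delta>0$, there is $c>0$ with the following property. For every $a>0$ and every sufficiently small $\epsilon>0$, there are $\zeta>0$ and $N_0$ such that the random loop satisfies*
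$$
\mathbb P\Big\{\min_{p^*\in\mathcal S_1}\big(|p^{(t)}-p^*|+|\widehat\theta^{(t)}-p^*|\big)\le\delta\Big\}\ge1-\exp(-cN)
$$
*for every initial state, whenever $|\omega-1|\le\zeta$, $N\ge N_0$, and $t\ge\exp(aN)$.*

The constant $c$ does not depend on $a$. Thus a stable state retains the system for a time exponential in $N$, while the exponential rate of the time to reach one can be made arbitrarily small. The conclusion tolerates the ridge penalty and a reliance slightly below one. The constants depend on the system, including $n$, $m$, $s$, and $h$.

### 4.3 Comparison with an Orchestrator

We now take the current needs to be crowding costs. A worker who joins $j$ others on task type $k$ pays $f_k(j)$. If $n_k(\sigma)$ is the number of sessions on type $k$, then
$$
\nu(\sigma)=\exp\Big\{-\sum_k\sum_{j=0}^{n_k(\sigma)-1}f_k(j)\Big\},\qquad f_k(j+1)-f_k(j)\le\kappa, \tag{5}
$$
where $\kappa\ge0$. A *reallocation* of $p^*$ is a vector $\pi\in\mathbb R_+^E$ that has the same total as $p^*$ at every worker and every task type. An orchestrator who knows $s$ would choose the reallocation with the largest total suitability $\langle s,\pi\rangle$.

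**Theorem 3.** *Assume (5) and $\omega=1$. For almost every $s$ and every $d\ge1$, let $p^*$ be any stable state and let $\pi$ be any reallocation of it.*

*(a) If $\pi$ agrees with $p^*$ on $E_A$, in particular if $E_A=\varnothing$, then $\langle s,\pi\rangle\le\langle s,p^*\rangle+\kappa n$.*

*(b) In general, $\langle s,\pi\rangle\le\langle s,p^*\rangle+\sum_{e\in E_A}s_ep_e^*+3\kappa n/2$.*

If each $f_k(j)$ is a $\Lambda$-Lipschitz function of the share $j/n$, we may take $\kappa n=\Lambda$. Every stable division of labor then solves the orchestrator's transportation problem up to $\Lambda/n$ per worker, although the estimator never observes a suitability.

An orchestrator who also reassigns collaborators can gain more. For nonnegative $s$, part (b) bounds the advantage by a factor of two, plus $3\Lambda/2$. This factor is also unavoidable under complete counts. On a cycle of four workers whose suitabilities are alternately near $T$ and $2T-1$, with $T$ large, the weaker matching is stable by the example in Section 4.1.

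## 5 Discussion

In this model, a useful summary does not require low-rank preferences. At reliance one, a single latent dimension generically has the same stable states as the complete counts. Under Lipschitz crowding, each of these states divides the tasks almost as well as an orchestrator could at the same workloads. Below reliance one, compression changes the stable states. Above reliance one, the stability of a state does not depend on the suitabilities outside its support, so poor assignments can persist.

Three limitations remain. First, each worker has one activity at a time, and the proof uses this restriction. Second, the fit is global, so the results do not cover a local optimizer that cannot rearrange the latent positions. Third, Theorem 2 needs discounting and holds at a fixed system size. We do not prove a bound that is polynomial in $n$ or $N$.

# Supplementary File

## A Theoretical Development

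Section A.1 constructs the diffusion and proves the maximum principle. Section A.2 collects the supporting lemmas, and Sections A.3–A.5 prove the three theorems.

We write $\mathbb R_+^S$ for the vectors in $\mathbb R_+^E$ that vanish outside $S$, and $\mathbf 1_e$ for a coordinate vector. The Poisson divergence is
$$
D(p\|\theta)=\sum_e\{p_e\log(p_e/\theta_e)-p_e+\theta_e\}=\mathcal L(p,\theta)-\mathcal L(p,p).
$$
On bounded sets, $D(p\|\theta)\ge c|p-\theta|^2$. Positive constants $c,C$ may depend on the fixed system and may change from line to line.

### A.1 A Diffusion inside the Latent Space Model

**Lemma A.1.** *Let $\theta\in\mathcal M_d^\circ$ have parameters in which the first coordinates of $w_1,\dots,w_m$ are distinct. There is a continuous process $\theta(u)$, $u\ge0$, in $\mathcal M_d^\circ$, with $\theta(0)=\theta$, such that:*

*(a) $|\theta(u)|=|\theta|$ for all $u$;*

*(b) $\prod_{e\in\sigma}\theta_e(u)$ is a bounded martingale for every configuration $\sigma$;*

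*(c) $\theta(u)$ converges almost surely to a specialized vector.*

*Proof.* Let $x_i$ and $y_k$ be the first coordinates of $z_i$ and $w_k$. We move the $x_i$ and hold all other coordinates of the positions fixed. For $i\in e$, let $v_{ie}$ be the first coordinate of the other endpoint of $e$. Put
$$
\bar v_i=\sum_{e\ni i}\theta_ev_{ie}\Big/\sum_{e\ni i}\theta_e,
$$
with $\bar v_i=0$ for a worker without edges. For independent Brownian motions $B_1,\dots,B_n$, solve
$$
dx_i=dB_i+\bar v_i\,du,\qquad
d\log\theta_e=\sum_{i\in e}\Big\{(v_{ie}-\bar v_i)\,dB_i-\tfrac12(v_{ie}-\bar v_i)^2du\Big\}. \tag{A.1}
$$
The coefficients are smooth in $(x,\log\theta)$, and $|\bar v_i|\le\max_\ell|x_\ell|+\max_k|y_k|$. Gronwall's inequality bounds $x$ pathwise on bounded time intervals. The integrands for $\log\theta$ are then also bounded, so the solution does not explode.

*The process stays in the model.* Different workers have independent noises. Hence the inner product in (2) for the edge $e$ has differential $\sum_{i\in e}v_{ie}(dB_i+\bar v_i\,du)$. Subtracting it from $d\log\theta_e$ leaves
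$$
-\sum_{i\in e}\big(\bar v_i\,dB_i+\tfrac12\bar v_i^2\,du\big)-\tfrac12\sum_{i\in e}v_{ie}^2\,du.
$$
The last sum is $y_k^2$ for $e=(i,k)$ and $x_i^2+x_\ell^2$ for $e=\{i,\ell\}$. Thus (2) holds at all times with
$$
d\beta_i=-\bar v_i\,dB_i-\tfrac12\bar v_i^2\,du,\qquad
d\alpha_i=d\beta_i-\tfrac12x_i^2\,du,\qquad
d\gamma_k=-\tfrac12y_k^2\,du.
$$

*Parts (a) and (b).* Itô's formula gives $d\theta_e=\theta_e\sum_{i\in e}(v_{ie}-\bar v_i)\,dB_i$. In the sum over $e$, the coefficient of each $dB_i$ vanishes by the definition of $\bar v_i$. This proves (a). The edges of a configuration use disjoint sets of Brownian motions, so their product is a local martingale. It is bounded by (a), which proves (b).

*Part (c).* Each $\theta_e(u)$ converges and has finite total quadratic variation. Call $e$ *surviving* if its limit is positive. Almost surely,
$$
v_{ie}-\bar v_i\in L^2(0,\infty)\quad\text{for every surviving }e\text{ and every }i\in e. \tag{A.2}
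$$
Suppose that distinct surviving edges $e,e'$ share worker $i$. Then $X=v_{ie}-v_{ie'}$ belongs to $L^2(0,\infty)$. If both are participation edges, $X$ is a nonzero constant, which is impossible. So let $e=\{i,\ell\}$. By (A.2), there are $g,g'\in L^2(0,\infty)$ such that one of the following holds:

- $e'=\{i,\ell'\}$ and $dX=dB_\ell-dB_{\ell'}+g\,du$;
- $e'=(i,k)$, $dX=dB_\ell+(x_i+g)\,du$, and $dx_i=dB_i+(y_k+g')\,du$.

For integers $j$ and $u\in[0,1]$, write $B_i^j(u)=B_i(j+u)-B_i(j)$. In the two cases, respectively, define
$$
U_j(u)=B_\ell^j(u)-B_{\ell'}^j(u),\qquad U_j(u)=B_\ell^j(u)+\int_0^uB_i^j(r)\,dr.
$$
Then $X(j+\cdot)$ equals $U_j$, plus a polynomial of degree at most two, plus a term that tends uniformly to zero as $j\to\infty$. Since $X\in L^2$, the $L^2[0,1]$ distance from $U_j$ to these polynomials tends to zero. For each fixed pair of edges, however, these distances are independent and identically distributed. They are almost surely positive, because $U_j$ is not differentiable. Their convergence to zero therefore has probability zero. There are finitely many pairs of edges, so (c) follows. ∎

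**Proposition A.1 (Maximum principle).** *Let $\omega\ge1$, let $s$ be arbitrary, and let $\theta^*\in\mathcal M_d$ have support $S$. If $\theta^*$ is a strict local maximizer of $F$ on $\mathcal M_d\cap\mathbb R_+^S$, then $\theta^*$ is specialized.*

*Proof.* Suppose not. Specialized vectors form a closed set, so a small closed ball around $\theta^*$ contains none of them. Let $\Sigma$ be its boundary. For a small enough ball, $F<F(\theta^*)$ on $\Sigma\cap\mathcal M_d\cap\mathbb R_+^S$.

The starting points allowed in Lemma A.1 are dense in $\mathcal M_d$. Choose such points $\theta^j\to\theta^*$ inside the ball. By part (c), the process from $\theta^j$ hits $\Sigma$ almost surely, at a point $\xi^j$. Optional stopping gives $\mathbb E\xi^j=\theta^j$. Together with Jensen's inequality, it also gives
$$
\mathbb E\prod_{e\in\sigma}(\xi_e^j)^\omega\ge\prod_{e\in\sigma}(\theta_e^j)^\omega
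$$
for every configuration $\sigma$. The polynomial $Q$ has nonnegative coefficients, and $|\xi^j|=|\theta^j|$. Therefore $\mathbb E\exp F(\xi^j)\ge\exp F(\theta^j)$.

A subsequence of $\xi^j$ converges in law to a random point $\xi$ of the compact set $\Sigma\cap\mathcal M_d$. Since $\mathbb E\xi=\theta^*$, we have $\xi\in\mathbb R_+^S$ almost surely. But $\mathbb E\exp F(\xi)\ge\exp F(\theta^*)$, a contradiction. ∎

### A.2 Supporting Lemmas and Proofs

**Lemma A.2 (One additional edge).** *Let $S=\sigma\cup\{e\}$ for a configuration $\sigma$ and an edge $e$. Then $\mathbb R_+^S\subset\mathcal M_1$, and every $p\in\mathcal P$ satisfies*
$$
\inf_{\theta\in\mathcal M_1}D(p\|\theta)\le C\Big(\sum_{e'\notin S}p_{e'}\Big)^{1/2}.
$$

*Proof.* The collaboration edges in $S$ form disjoint paths. Place the workers of these paths at integers $x_i$, with neighbors at distance one and all other pairs at distance at least two.

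Next we place the task types at distinct points $y_k$, so that a worker with participation edges in $S$ is joined exactly to its nearest task types. A worker with both kinds of edges is an endpoint of $e$ and has one task type. If there is such a worker, put its task type at its position. If there is a second, it is at distance one from the first; put its task type at its position unless the two types agree. Put all other task types far away. At most one worker has two task types, and in that case no worker has both kinds of edges. Make these two types consecutive and put that worker at their midpoint. Put every remaining worker at its task type, or anywhere if it has none.

Define
$$
L_{i\ell}=a_i+a_\ell-(x_i-x_\ell)^2,\qquad L_{ik}=b_i-(x_i-y_k)^2.
$$
Here $a_i=1/2$ for workers on the paths and $a_i=-2$ otherwise. Also, $b_i=\min_k(x_i-y_k)^2$ for workers with a participation edge in $S$, and $b_i=-1$ otherwise. Then $L=0$ on $S$ and $L<0$ outside $S$. For $T>0$, the vector $TL$ plus arbitrary node effects has the form (2), with positions $\sqrt{2T}x_i$ and $\sqrt{2T}y_k$.

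Each of $S\cap E_A$ and $S\cap E_B$ is a forest. Solving along the trees gives node effects that produce any prescribed log-means on $S$ and depend linearly on them. Letting $T\to\infty$ proves $\mathbb R_+^S\subset\mathcal M_1$.

Let $\delta=\sum_{e'\notin S}p_{e'}$. The bound is now immediate for $\delta=0$, and it is trivial for $\delta\ge1/2$. Otherwise prescribe the means $p_{e'}+\delta$ on $S$. The required node effects are $O(\log(1/\delta))$. Taking $T$ to be a large multiple of $\log(1/\delta)$ puts all other means in $[\delta^C,\delta]$. Thus $D(p\|\theta)\le C\delta\log(1/\delta)\le C\sqrt\delta$. ∎

We next record a property of $\phi$. By Assumption 1, $\phi$ preserves supports. On vectors with support $S$,
$$
\phi_S(\vartheta)=\nabla\psi_S(\log\vartheta_S+s_S),\qquad
\psi_S(L)=\log\sum_{\sigma\subset S}\nu(\sigma)\exp\Big(\sum_{e\in\sigma}L_e\Big). \tag{A.3}
$$
The Hessian of $\psi_S$ is the covariance matrix of the edge indicators. It is positive definite, because the empty set and all singletons have positive probability. Hence $\phi$ is injective, and it is a local diffeomorphism on the vectors with any given support.

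The Lyapunov function is $V=H+\omega G$ on $\mathcal P$, where $M=2|E|^\omega$ and
$$
G(p)=-\inf_{\theta\in\mathcal M_d}\mathcal L(p,\theta),\qquad
H(p)=\inf_{\vartheta\in(0,M]^E}\{\log Q(\vartheta)-\langle p,\log\vartheta\rangle\}.
$$

**Lemma A.3 (Ascent).** *For every $s$ and $\omega>0$, the function $V$ is continuous, each $\Pi_d(p)$ is nonempty, and the following hold.*

*(a) If $p^j\to p$, $\theta^j\in\mathcal M_d$, and $\mathcal L(p^j,\theta^j)+G(p^j)\to0$, then $(\theta^j)$ is bounded and its limit points lie in $\Pi_d(p)$.*

*(b) For $\theta\in\mathcal M_d$, we have $V(\phi(\theta^\omega))\ge F(\theta)$.*

*(c) For $\theta\in\Pi_d(p)$, $q=\phi(\theta^\omega)$, and every $h\in(0,1]$,*
$$
V(p)\le F(\theta)-c|q-p|^2,\qquad V\big((1-h)p+hq\big)\ge V(p)+ch|q-p|^2,
$$
*where $c$ does not depend on $h$.*

*Proof.* The infimum in $G$ may be taken over $\mathcal M_d^\circ$, and $Q\ge1$. So $G$ and $-H$ are finite-valued suprema of affine functions, and are convex and lower semicontinuous. A finite convex function on a polytope is also upper semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence $G$, $H$, and $V$ are continuous. The objective $\mathcal L$ is jointly lower semicontinuous and is coercive in $\theta$, uniformly in $p$. This gives the existence of minimizers and part (a).

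For (b), put $\vartheta=\theta^\omega$ and $q=\phi(\vartheta)$. Jensen's inequality under $\mu_\vartheta$ gives $\log Q(\vartheta')-\log Q(\vartheta)\ge\langle q,\log(\vartheta'/\vartheta)\rangle$ for positive $\vartheta'$, with the sum taken over the support of $\vartheta$. Consequently,
$$
V(q)\ge H(q)-\omega\mathcal L(q,\theta)\ge F(\theta). \tag{A.4}
$$

For (c), the support of $\theta$ contains that of $p$. Since $\mathcal M_d$ is a cone, optimizing the scale gives $|\theta|=|p|$, so $\vartheta_e\le M/2$. In the definition of $H(p)$, use $\vartheta_e'=\vartheta_e\exp\{\tau(p_e-q_e)\}$ with $\tau=1/(2|E|)$. Zero entries are allowed by continuity, because $p$ vanishes there. The Hessian in (A.3) has norm at most $|E|$, so Taylor's formula gives
$$
H(p)\le\log Q(\vartheta)-\langle p,\log\vartheta\rangle-\tfrac\tau2\|p-q\|_2^2.
$$
Adding $\omega G(p)=-\omega\mathcal L(p,\theta)$ proves the first inequality. The function $H-\omega\mathcal L(\cdot,\theta)$ is concave on the segment from $p$ to $q$, lies below $V$, and equals $V$ at $p$. By (A.4), we get $V((1-h)p+hq)\ge(1-h)V(p)+hF(\theta)$. The second inequality follows. ∎

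The next lemma uses the o-minimality of the real exponential field (Wilkie, 1996), in which $\mathcal M_d$ is definable. We need three consequences (van den Dries, 1998). A definable set has a finite partition into definable $C^2$ submanifolds. A discrete definable set is finite. Dimension does not increase under definable maps or under closure.

**Lemma A.4 (Generic finiteness).** *Fix $\omega>0$. For almost every $s$ and every $d\ge1$:*

*(a) there are finitely many fixed pairs;*

*(b) for every $S\subset E$, every local maximizer of $F$ on $\mathcal M_d\cap\mathbb R_+^S$ is strict;*

*(c) if $\omega=1$ and $\theta$ is a critical point of $F$ among the vectors with its support $S$, then $\partial_eF(\theta)\ne0$ for every $e\notin S$.*

*Proof.* Partition $\mathcal M_d$, independently of $s$, into finitely many definable $C^2$ manifolds on each of which the support is constant. Consider a piece with support $S$ and positive dimension. Let $\xi\mapsto L(\xi)=\log\theta_S$ be a local parametrization, with Jacobian $L'$. Then
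$$
\nabla_\xi F=\omega(L')^\top\{\nabla\psi_S(\omega L+s_S)-\exp L\}. \tag{A.5}
$$
The derivative of (A.5) in $s_S$ is $\omega(L')^\top\nabla^2\psi_S$, which is surjective. Its zero set in $(\xi,s)$ is therefore a $C^1$ manifold of dimension $|E|$. Apply Sard's theorem to the projection of this manifold onto $s$, using countably many charts. For almost every $s$, all critical points on the piece are nondegenerate and hence isolated. They form a definable set, so they are finite in number. Let $\mathcal C$ be the finite set of all these critical points, together with the zero-dimensional pieces.

For a fixed pair $(p,\theta)$, optimality of $\theta$ on its piece gives $(L')^\top(p_S-\theta_S)=0$. By (A.3) and (A.5), $\theta\in\mathcal C$. This proves (a). Every local maximizer in (b) also lies in $\mathcal C$. A non-strict one would be a limit of other local maximizers with the same value, which is impossible.

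For (c), apply the same argument to the manifold of all vectors with support $S$. Its critical points depend only on $s_S$ and are finite in number for almost every $s_S$. At each of them, $\partial_eF=\chi\exp(s_e)-1$, where $\chi>0$ does not depend on $s_e$. Fubini's theorem finishes the proof. ∎

**Proposition A.2 (Classification).** *Let $\omega\ge1$, and let $s$ satisfy Lemma A.4. Every $\theta^*\in\mathcal M_d$, with support $S$, has one of the following types.*

*(I) It is not a local maximizer of $F$ on $\mathcal M_d\cap\mathbb R_+^S$.*

*(II) It is specialized and is a local maximizer on $\mathbb R_+^S$. Moreover, $\omega=1$ and $\partial_eF(\theta^*)>0$ for some $e\notin S$.*

*(III) It is specialized and is a strict local maximizer on $\mathbb R_+^E$.*

*Consequently, the set of local maximizers of $F$ on $\mathcal M_d$ is $\mathcal S_\omega$, and all its points are specialized.*

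*Proof.* Suppose that (I) fails. Lemma A.4(b) and Proposition A.1 show that $\theta^*$ is specialized. Lemma A.2 gives $\mathbb R_+^S\subset\mathcal M_1\subset\mathcal M_d$, so $\theta^*$ is a strict local maximizer on $\mathbb R_+^S$.

The function $F$ is $C^1$ on $\mathbb R_+^E$. For $e\notin S$, the derivative $\partial_eF(\theta^*)$ equals $-\omega$ if $\omega>1$, and it is nonzero if $\omega=1$. If one of these derivatives is positive, (II) holds. If all are negative, deleting any mass outside $S$ strictly increases $F$ near $\theta^*$, and (III) holds.

A point of type (I) is not a local maximizer on $\mathcal M_d$. Neither is a point of type (II), because $\theta^*+\rho\mathbf 1_e\in\mathcal M_d$ for all $\rho>0$ by Lemma A.2. Thus the local maximizers on $\mathcal M_d$ have type (III) and belong to $\mathcal S_\omega$. Taking $d=n+m$ shows that every point of $\mathcal S_\omega$ is specialized. Each such point lies in $\mathcal M_1$ and is therefore a local maximizer on every $\mathcal M_d$. ∎

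**Lemma A.5 (Sampling).** *Let $\vartheta,\vartheta'$ range over a bounded subset of $\mathbb R_+^E$. There is $C_0$ such that, for every $\xi>0$, some $c_\xi>0$, and all large $N$,*
$$
\mathbb P_\vartheta\{|Y-\phi(\vartheta)|>\xi\}\le\exp(-c_\xi N), \tag{A.6}
$$
$$
\mathbb P_\vartheta\{|Y-\phi(\vartheta')|\le\xi\}\ge\tfrac14\exp\{-C_0N\,D(\vartheta'\|\vartheta)\}. \tag{A.7}
$$
*Both bounds are uniform in $\vartheta$, $\vartheta'$, and the initial configuration.*

*Proof.* The starting rates are bounded. From any configuration, the chain is therefore empty at time one with probability bounded below, so it mixes exponentially and uniformly. Let $\mathcal A$ be its generator. The equation $\mathcal Ag(\sigma)=\phi_e(\vartheta)-1\{e\in\sigma\}$ then has a uniformly bounded solution. If $R_e(u)$ counts the records on $e$ up to time $u$, then
$$
X(u)=R_e(u)-u\phi_e(\vartheta)+g(\sigma_u)-g(\sigma_0)
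$$
is a martingale with bounded jumps and bounded jump intensity. Hence $\mathbb E\exp\{\tau X(N)\}\le\exp(C\tau^2N)$ for $|\tau|\le1$. Chernoff's bound proves (A.6), since truncation at one cannot increase the error.

The relative entropy $K$ of the path law under $\vartheta'$ with respect to that under $\vartheta$ is the expected time integral of the Poisson divergence between their jump rates. By (1), $K\le C_0N\,D(\vartheta'\|\vartheta)/2$. The event $A$ in (A.7) has $\mathbb P_{\vartheta'}(A)\ge1/2$ by (A.6). The entropy inequality $\mathbb P_{\vartheta'}(A)\log\{1/\mathbb P_\vartheta(A)\}\le K+\log2$ now gives (A.7). ∎

### A.3 Proof of Theorem 1

Fix $s$ satisfying Lemma A.4.

*Step 1: Convergence.* The set $\mathcal F$ of fixed points is finite. Put $q^{(t)}=\phi((\theta^{(t)})^\omega)$. Lemma A.3(c) gives $\sum_th_t|q^{(t)}-p^{(t)}|^2<\infty$. In particular, the step lengths tend to zero.

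Fix a small $r>0$. By Lemma A.3(a), $|q^{(t)}-p^{(t)}|$ is bounded below whenever $p^{(t)}$ has distance at least $r$ from $\mathcal F$. The sum of $h_t$ over these times is thus finite, and so is the total length of the corresponding steps. Since $\sum_th_t=\infty$, the trajectory visits the $r$-neighborhood of $\mathcal F$ infinitely often. It therefore eventually stays within $2r$ of a single fixed point. Letting $r\to0$ proves (a).

*Step 2: Stable states give local maximizers.* Let $(p^*,\theta^*)$ be a fixed pair. Lemma A.3(b,c) gives $V(p^*)=F(\theta^*)$. If $p^*$ is stable, Step 1 shows that all trajectories starting near it converge to it. Since $V$ does not decrease along them, $p^*$ is a local maximizer of $V$. For $\theta\in\mathcal M_d$ near $\theta^*$,
$$
F(\theta)\le V(\phi(\theta^\omega))\le V(p^*)=F(\theta^*).
$$
So $\theta^*$ is a local maximizer of $F$ on $\mathcal M_d$.

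*Step 3: Points of $\mathcal S_\omega\cap\mathcal M_d$ are stable.* Let $\theta^*$ be such a point. It is a strict local maximizer, by Lemma A.4(b) for complete counts. For positive coordinates, $\theta_e\partial_eF(\theta)=\omega\{\phi_e(\theta^\omega)-\theta_e\}$. Hence $\phi((\theta^*)^\omega)=\theta^*$. Also $\Pi_d(\theta^*)=\{\theta^*\}$, so $\theta^*$ is a fixed point.

As $p\to\theta^*$, every element of $\Pi_d(p)$ tends to $\theta^*$. By Lemma A.3(c), $\theta^*$ is therefore the unique maximizer of $V$ on a small ball of radius $r$. We may assume that this ball contains no other fixed point. Define
$$
U(\theta^*)=\{p\in\mathcal P:\ |p-\theta^*|\le r,\ V(p)\ge V(\theta^*)-\eta\}. \tag{A.8}
$$
These compact neighborhoods shrink to $\theta^*$ as $\eta\to0$. For small $\eta$, any step of (3) from $U(\theta^*)$ lands within $r/2$ of $\theta^*$. The step strictly increases $V$ unless it starts, and stays, at $\theta^*$. It therefore lands in the interior of $U(\theta^*)$ relative to $\mathcal P$. This proves stability.

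Steps 2 and 3 and Proposition A.2 prove (b).

*Step 4: Reliance below one.* Let $\omega<1$. By Steps 2 and 3, the stable states under complete counts form the nonempty set $\mathcal S_\omega$. Each $p\in\mathcal S_\omega$ has full support, because raising a zero coordinate to a small $\rho$ changes $F$ by at least $c\rho^\omega-\omega\rho>0$.

If $p$ is also a fixed point in dimension $d$, then $\phi(p^\omega)=p=\phi(\theta^\omega)$ for some $\theta\in\mathcal M_d$. Injectivity gives $p\in\mathcal M_d$, and (A.3) gives
$$
s=(\nabla\psi_E)^{-1}(p)-\omega\log p.
$$
The dimension of $\mathcal M_d$ is at most $2n+m+(n+m)d<|E|$. Thus $s$ lies in the image of a null set under a smooth map between open subsets of $\mathbb R^E$. Excluding these null sets proves (c). ∎

### A.4 Proof of Theorem 2

Here $F$, $V$, and the fixed pairs refer to reliance one, and $s$ satisfies Lemma A.4 at that reliance. A statement holds for *admissible parameters* if it holds for every sufficiently small $\epsilon$, once $|\omega-1|$ and $1/N$ are below thresholds that depend on $\epsilon$. All probability bounds are conditional on the past and uniform over it.

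Fix $\epsilon$. By continuity of $G$ and compactness of $\mathcal P$, finitely many parameter tuples suffice to minimize $\mathcal L(p,\cdot)$ within $\epsilon/2$ for every $p$. Their penalties in (4) are bounded. For admissible parameters, the summaries are therefore uniformly bounded and satisfy
$$
D(p^{(t)}\|\widehat\theta^{(t)})\le\min_{\theta\in\mathcal M_d}D(p^{(t)}\|\theta)+\epsilon,\qquad
|\vartheta^{(t)}-\widehat\theta^{(t)}|\le C\epsilon. \tag{A.9}
$$
By Lemma A.3(a), every limit point of such pairs $(p^{(t)},\widehat\theta^{(t)})$ as $\epsilon\to0$ lies in the graph of $\Pi_d$.

*Step 1: Trapping.* Let $U$ be the union of the sets (A.8) over $\mathcal S_1$. Choose them so small that $p^{(t)}\in U$ implies the event in the theorem for admissible parameters. The image of $U$ under a step of the mean loop is a compact subset of the relative interior of $U$. By (A.9), leaving $U$ thus requires $|Y^{(t+1)}-\phi(\vartheta^{(t)})|>\xi$, where $\xi>0$ depends only on $U$ and the fixed system. By (A.6), the probability of leaving $U$ in one step is at most $\exp(-c_1N)$. The constant $c_1$ does not depend on $a$ or $\epsilon$.

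*Step 2: Escape from the other fixed pairs.* Let $(p^*,\theta^*)$ be a fixed pair with $p^*\notin\mathcal S_1$. Fix $b>0$ and put $J=\lceil\log(1/\epsilon)\rceil$. We claim that there are $\eta>0$ and an open neighborhood $\mathcal W$ of the pair, both independent of $\epsilon$, with the following property. For admissible parameters, if $(p^{(t)},\widehat\theta^{(t)})\in\mathcal W$, then $V$ exceeds $V(p^*)+2\eta$ within $J+1$ steps with probability at least $\exp(-bN)$. By Proposition A.2, $\theta^*$ has type (I) or (II). Let $S$ be its support.

*Type (I).* Choose $\theta'\in\mathcal M_d$ with support $S$, close to $\theta^*$, such that $F(\theta')>F(\theta^*)$. Since $\phi$ is a local diffeomorphism on this support, there is $\vartheta'$ with support $S$, close to $\theta^*$, such that
$$
(1-h)p^*+h\phi(\vartheta')=\phi(\theta').
$$
Take $\theta'$ close enough that $C_0D(\vartheta'\|\theta^*)<b/2$. Lemma A.3(b) gives $V(\phi(\theta'))>V(p^*)$. Both $V$ and $D(\vartheta'\|\cdot)$ are continuous at the relevant points. The claim follows from (A.7) in one step.

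*Type (II).* Here $p^*=\theta^*$. Fix $e\notin S$ with $\partial_eF(\theta^*)>0$, and put $S'=S\cup\{e\}$. We increase the rate of $e$ gradually. For small $\rho>0$, the target is
$$
q_\rho=h\sum_{j\ge0}(1-h)^j\,\phi(\theta^*+2^{-j}\rho\mathbf 1_e),
$$
with $0^0=1$. This vector lies in $\mathbb R_+^{S'}$, is within $C\rho$ of $\theta^*$, and has coordinate $e$ at least $c\rho$.

The restriction of $\phi$ to the coordinates in $S'$ extends smoothly around $\theta^*$. Its Jacobian there is block triangular, with an invertible block on $S$ and remaining diagonal entry $\partial_e\log Q(\theta^*)>0$. By the inverse function theorem and the identity $\phi_e=\vartheta_e\partial_e\log Q$, we have $q_\rho=\phi(\theta')$, where $\theta'\in\mathbb R_+^{S'}$, $|\theta'-\theta^*|\le C\rho$, and $\theta_e'\ge c\rho$. Lemma A.2 gives $\theta'\in\mathcal M_d$. The derivatives of $F$ at $\theta^*$ vanish on $S$. For small $\rho$, it follows that
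$$
V(q_\rho)\ge F(\theta')\ge F(\theta^*)+c\rho-C\rho^2>V(p^*). \tag{A.10}
$$

Restart the time index at zero, and suppose that $|p^{(0)}-\theta^*|\le r$ for a small $r$. Put $\rho_j=2^{j-J}\rho$ and consider the event
$$
|Y^{(j+1)}-\phi(\theta^*+\rho_j\mathbf 1_e)|\le\epsilon,\qquad j=0,\dots,J. \tag{A.11}
$$
Let $\delta_j=r(1-h)^j+\epsilon$. If the first $j$ requirements hold, then $p^{(j)}$ has mass at most $\delta_j$ outside $S'$, and
$$
|p^{(j)}-\theta^*|\le\delta_j+C\rho_j,\qquad p_e^{(j)}\ge c\rho_j-\epsilon\quad(j\ge1).
$$
The first of these inequalities also holds at $j=0$. Lemma A.2 and (A.9) give $|\vartheta^{(j)}-p^{(j)}|\le C\delta_j^{1/4}$. For small $r$, $\rho$, and $\epsilon$, the coordinates of $\vartheta^{(j)}$ in $S$ stay bounded away from zero. Hence
$$
D(\theta^*+\rho_j\mathbf 1_e\,\|\,\vartheta^{(j)})\le C(\delta_j^{1/4}+\rho_j)+\rho_j\log^+\big(\rho_j/\vartheta_e^{(j)}\big). \tag{A.12}
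$$

For $j\le J-\log_2J$, the bound $\vartheta_e^{(j)}\ge\epsilon$ makes the logarithm at most $J$. The last terms of (A.12) over these indices sum to at most $2\rho$. For the remaining indices, $\rho_j\ge\rho/J$, while $\delta_j^{1/4}$ is exponentially small in $J$. For small $\epsilon$, we then have $\vartheta_e^{(j)}\ge c\rho_j/2$, so the logarithm is bounded. The sum of (A.12) over $j$ is therefore at most
$$
C\big(r^{1/4}+\rho+J\epsilon^{1/4}\big),
$$
with $C$ independent of $r$, $\rho$, and $\epsilon$.

Choose $\rho$ and $r$, and then $\epsilon$, so that this sum is below $b/(2C_0)$. Applying (A.7) at each step, the event (A.11) has probability at least $4^{-J-1}\exp(-bN/2)$, which exceeds $\exp(-bN)$ for large $N$. On this event, $|p^{(J+1)}-q_\rho|\le C(1-h)^{J+1}+\epsilon$. This bound tends to zero with $\epsilon$, so (A.10) proves the claim.

*Step 3: Reaching $U$.* Let $R$ be the number of fixed pairs with $p^*\notin\mathcal S_1$. Apply Step 2 to each, with $b=a/(2R+2)$. Shrink each $\mathcal W$ so that $V<V(p^*)+\eta$ on it.

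Consider the pairs in the graph of $\Pi_d$ that lie in no $\mathcal W$ and whose first coordinate is outside the interior of $U$. They form a compact set without fixed pairs. By Lemma A.3(c), the mean loop raises $V$ by at least some $2\eta_0>0$ on this set. Now suppose that $p^{(t)}\notin U$ and that $(p^{(t)},\widehat\theta^{(t)})$ lies in no $\mathcal W$. For admissible parameters, (A.9) and (A.6) show that one step raises $V$ by at least $\eta_0$ with probability at least $1/2$.

Concatenate these ordinary moves with the escapes of Step 2 until $U$ is reached. Each completed move increases $V$, so each $\mathcal W$ is used at most once. There are at most $T_0=\lceil(\max V-\min V)/\eta_0\rceil$ ordinary moves. From every state, the loop thus reaches $U$ within $T=T_0+R(J+1)$ steps with probability at least
$$
2^{-T_0}\exp(-RbN)\ge\exp(-aN/2).
$$

*Step 4: Conclusion.* It suffices to treat $a\le c_1/2$. Put $t_0=\lfloor\exp(aN)\rfloor$ and let $t\ge t_0$. If $p^{(t)}\notin U$, then during the preceding $t_0$ steps the loop either never visited $U$ or left it. By Steps 1 and 3, for large $N$,
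$$
\mathbb P\{p^{(t)}\notin U\}\le\{1-\exp(-aN/2)\}^{\lfloor t_0/T\rfloor}+t_0\exp(-c_1N)\le\exp(-c_1N/3).
$$
The theorem follows with $c=c_1/3$. ∎

### A.5 Proof of Theorem 3

By Theorem 1, $p^*$ is a local maximizer of $F$ on $\mathbb R_+^E$, and its support $\sigma^*$ is a configuration. Hence $\partial_e\log Q(p^*)\le1$ for every edge, with equality on $\sigma^*$. Write $\mu=\mu_{p^*}$ and $g_k=\exp(-f_k)$. Then
$$
\partial_{ik}\log Q=\exp(s_{ik})\,\mathbb E_\mu[1\{i\text{ idle}\}\,g_k(n_k)],\qquad
\partial_{i\ell}\log Q=\exp(s_{i\ell})\,\mu(i,\ell\text{ idle}).
$$
Partition the workers into the groups that $\sigma^*$ assigns to each task type, its collaborating pairs, and single unassigned workers. By (5), these blocks are independent under $\mu$. Define prices and reduced suitabilities by
$$
a_i=-\log\mu(i\text{ idle}),\qquad b_k=-\log\mathbb E_\mu g_k(n_k),
$$
$$
\tilde s_{ik}=s_{ik}-a_i-b_k,\qquad\tilde s_{i\ell}=s_{i\ell}-a_i-a_\ell.
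$$
For any bounded random count $X$, (5) and Jensen's inequality give
$$
\frac{\mathbb E[g_k(X)g_k(X+1)]}{\mathbb Eg_k(X)}\ge\exp(-\kappa)\frac{\mathbb E[g_k(X)^2]}{\mathbb Eg_k(X)}\ge\exp(-\kappa)\,\mathbb Eg_k(X). \tag{A.13}
$$

*Participation edges.* If $(i,k)\notin\sigma^*$, independence gives $\tilde s_{ik}\le0$. If $(i,k)\in\sigma^*$, let $X$ have the law of $n_k$ given that $i$ is idle. Then $\exp(s_{ik}-a_i)\,\mathbb Eg_k(X)=1$. Given that $i$ is active, the number of other sessions on $k$ has the law of $X$ weighted by $g_k(X)$. Thus (A.13) gives $\exp(-b_k)\ge\exp(-\kappa)\,\mathbb Eg_k(X)$, and so $\tilde s_{ik}\ge-\kappa$.

*Collaboration edges.* If $\{i,\ell\}\in\sigma^*$, then $s_{i\ell}=a_i=a_\ell\ge0$, so $\tilde s_{i\ell}=-s_{i\ell}$. If $i$ and $\ell$ lie in different blocks, then $\tilde s_{i\ell}\le0$. Otherwise both belong to the group of some task type $k$. Apply (A.13) to the law of $n_k$ given that both are idle. It shows that the odds that $\ell$ is active, given that $i$ is active, are at least $\exp(-\kappa)$ times the same odds given that $i$ is idle. Hence $\mu(\ell\text{ idle})\le\exp(\kappa)\,\mu(\ell\text{ idle}\mid i\text{ idle})$, and $\tilde s_{i\ell}\le\kappa$.

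A reallocation preserves all worker and task-type totals, so the prices cancel and $\langle s,\pi-p^*\rangle=\langle\tilde s,\pi-p^*\rangle$. Also $\pi_e\le p_e^*$ on $\sigma^*$, because $p_e^*$ is the entire workload of each worker of $e$. The preceding bounds give
$$
\langle s,\pi-p^*\rangle\le\kappa\sum_{e\in E_B\cap\sigma^*}(p_e^*-\pi_e)+\kappa\sum_{e\in E_A\setminus\sigma^*}\pi_e+\sum_{e\in E_A\cap\sigma^*}s_e(p_e^*-\pi_e).
$$
Each workload is at most one, so the first two sums are at most $n$ and $n/2$. The third is at most $\sum_{e\in E_A}s_ep_e^*$. This proves (b). If $\pi=p^*$ on $E_A$, the last two sums vanish, which proves (a). ∎
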